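# The Cost of Unequal Device Participation in Non-Convex Federated Learning with Hölder Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over wireless links forces the server to hear from some devices far less often than from others. For smooth non-convex losses, Perazzone, Wang, Ji and Chan bounded the resulting slowdown by the mean of the reciprocal selection probabilities. In this paper, we prove a stronger bound for arbitrary time-varying probabilities. It requires only $\nu$-Hölder gradients, $0<\nu\le1$, and no global bound on gradients or data heterogeneity. We then prove a lower bound for all randomized methods. For every constant or periodic schedule, the leading terms of the two bounds agree up to a factor depending only on $\nu$. The correct measure of participation is a rank-weighted norm of the reciprocal probabilities. Minimizing it gives a closed-form selection rule.

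## I. Introduction

Federated learning trains a common model on data that stay on $N$ devices [3]. In a wireless network, uploads are expensive and channels differ, so device $n$ is selected in round $t$ with its own probability $q_n^t$. To choose these probabilities well, a scheduler needs to know how they affect convergence.

Perazzone et al. [1] answered this question for *FedAvg* with inverse-probability weights. For $L$-smooth losses, initial gap $\Delta$, and stochastic gradients with second moment at most $G^2$, their bound reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ after order
$$
\frac{L\Delta G^2}{\epsilon^4}\,\bar Q\quad\text{rounds},\qquad \bar Q=\frac1T\sum_{t<T}Q(q^t),\qquad Q(q)=\frac1N\sum_{n=1}^N\frac1{q_n}.\tag{1}
$$
This leaves open whether $Q$ is the right quantity to minimize, and what happens when gradients are not Lipschitz.

In this paper, we address both questions. Suppose that gradients are $\nu$-Hölder, that the noise variance is $\sigma^2>0$, and that a selected device computes $I\ge2$ stochastic gradients. For constant probabilities $q_1\le\dots\le q_N$ and small $\epsilon$, we show that the optimal number of rounds is of order
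$$
\frac{\Delta L^{1/\nu}\sigma^2}{I\,\epsilon^{3+1/\nu}}\,W(q),\qquad W(q)=\Big(\frac1{N^2}\sum_{n=1}^N n^{1-\theta}q_n^{-\theta}\Big)^{1/\theta},\qquad\theta=\frac{2\nu}{1+2\nu}.\tag{2}
$$
No logarithm is hidden, and $W\le Q/N$ always holds. Our contributions are the following:

1. We prove a convergence bound for arbitrary $q_n^t$ under Hölder smoothness. In the setting of [1], it improves the order of (1) for every schedule.
2. We prove a lower bound that matches (2) for every probability vector. The hard instance makes devices of all participation rates obstruct progress at the same time.
3. For constant probabilities, bounded $I$ and $\nu\ne1/2$, we also match the remaining terms, including the case $\sigma=0$. At $\nu=1/2$, we show that an extra logarithm is necessary.
4. We find constant probabilities that are order-optimal for communication time.

Section II reviews earlier work, and Section III gives the model and the algorithm. Sections IV and V contain the upper and lower bounds. Section VI applies them to scheduling.

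## II. Related Works

The journal version [2] of [1] replaces bounded gradients by bounded gradient divergence, and its noise term is proportional to $\bar Q/N$. Other analyses of *FedAvg* treat general participation patterns [4], optimized sampling [5], [6], and weaker variance conditions under uniform sampling [7]. Methods that store old updates tolerate irregular participation [8], [9]. Among these, FedSUM [9] needs no heterogeneity bound, but its rate depends on the delay of the stalest device. All of these results assume Lipschitz gradients.

Hölder gradients have been studied for non-convex SGD [18], for convex FL [19], and for stationary points in one dimension [20]. We know of no published result that gives the dependence (2) on $q$, even for $\nu=1$.

Our algorithm uses several known ideas. Gradient differences and normalized steps appear in SPIDER [10]. Nested and tree-structured reference points appear in [11], [12], and device-dependent lazy refreshing appears in [13]. We add an extrapolation step that makes staleness errors on different time scales almost orthogonal, which we verify by a standard Haar decomposition.

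The lower bound uses the chains and random directions of [14] and the Bernoulli oracle of [15]. Spreading a hidden direction across components, behind a flat gate and a bounded radial map, is the dense weak hiding technique of Peng et al. [16], extended in [17]. Those works settle finite-sum complexity for Lipschitz derivatives and freely chosen components. We add a search tree that keeps the gradient Hölder, and layers of hidden directions that make many groups of devices count together.

## III. Problem Formulation

We seek an approximate stationary point of
$$
f(x)=\frac1N\sum_{n=1}^Nf_n(x),\qquad x\in\mathbb R^d .
$$
In round $t$, device $n$ is selected with probability $q_n^t\in(0,1]$, independently across devices and rounds. A selected device may compute $I\ge2$ stochastic gradients $g_n$. The schedule is deterministic. A schedule driven by channel states is covered by conditioning, provided that it is independent of the selection coins and the gradient noise.

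The parameters $L,\nu,\sigma,G,\Delta$ are those of the assumptions in Section IV. Positive constants $c,C$ depend only on $\nu$ and may change between lines. Given $\epsilon>0$, put
$$
r=(\epsilon/L)^{1/\nu},\qquad K_0=\frac{\Delta}{\epsilon r},\qquad A=\frac{\sigma^2}{I\epsilon^2},\qquad \Gamma=1+2\log_2N .
$$

Each device has a *refresh period* $h_n\in\{1,2,4,\dots\}$, measured in model updates. Let $\alpha_j$ be the fraction of devices with $h_n=2^j$. The periods are *admissible* if
$$
\sum_{j\ge0}4^{j\nu}\alpha_j^2\le24 .\tag{3}
$$
For example, $h_n\equiv1$ is admissible. The cost of a probability vector is
$$
H(q)=1+S_h(q)+\frac{A}{N^2}\sum_n\frac1{h_nq_n},\qquad
S_h(q)=\begin{cases}N^{-2}\sum_n h_n^{2\nu-1}/q_n,&\nu<\frac12,\\ \Gamma^2N^{-2}\sum_n1/q_n,&\nu=\frac12,\\ \big(N^{-2}\sum_nq_n^{-2\nu}\big)^{1/(2\nu)},&\nu>\frac12.\end{cases}\tag{4}
$$

Suppose that a device sends $Z$ reports of one kind during a fixed set of rounds. Their *pooled value* is their mean divided by $\Pr\{Z\ge1\}$, or zero if $Z=0$. For a single round, this is the weighting used in [1].

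Write $D_{j,i}=\{i2^j,\dots,(i+1)2^j-1\}$ and $\varphi(u)=(1+|\log_2u|)^2$, and set $x_k=x_0$ for $k<0$. For $2^j\ge h_n$, define
$$
\lambda_{n,j}^t=\frac18\left[\frac1{\varphi(2^j/h_n)}+\frac1{\varphi(2^j\mu_n^t)}+\frac{\mathbf 1\{2^j\le N^2\}}{\Gamma}\right],\qquad \mu_n^t=q_n^tH(q^t).\tag{5}
$$
The sum of these numbers over $j$ is at most $(\pi^2/2+1)/8<1$.

**Algorithm 1: FL with multi-scale reports.** Let $K$ be the least power of two that is at least $\max\{1,K_0\}$.

1. *Warm-up.* For $T_0$ rounds, selected devices report the mean of $I$ stochastic gradients at $x_0$. Here $T_0$ is the first time at which $P_n=\sum_{t<T_0}q_n^t$ satisfies
$$
\frac1{N^2}\sum_n\Big(\frac{G^2}{e^{P_n}-1}+\frac{3\sigma^2}{IP_n}\Big)\le\epsilon^2.\tag{6}
$$
Let $\hat\delta_n$ be the pooled value for device $n$.

2. *Reports.* For $k=0,\dots,K-1$, block $k$ is the shortest run of subsequent rounds with $\sum_t1/H(q^t)\ge1$. In each such round, a selected device $n$ draws level $j$ with probability $\lambda_{n,j}^t$, and otherwise stays silent. Put $i=\lfloor k/2^j\rfloor$ and $b=(\lfloor i/2\rfloor-1)2^{j+1}$.
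   - If $2^j>h_n$, it takes $w=1$ and $a=i2^j$.
   - If $2^j=h_n$, it tosses a fair coin. It takes either $w=8$ and $a$ uniform in $D_{j,i-1}$, or $w=-6$ and $a$ uniform in $D_{j,i-2}$.

   It reports $w(\bar g_n(x_a)-\bar g_n(x_b))$, where each $\bar g_n$ averages $\lfloor I/2\rfloor$ fresh stochastic gradients.

3. *Update.* Let $\hat\delta_{n,j,i}$ pool the level-$j$ reports of device $n$ over the blocks in $D_{j,i}$, with $\hat\delta_{n,j,i}=0$ for $i<0$. After block $k$, set
$$
\hat g_k=\frac1N\sum_n\Big(\hat\delta_n+\sum_{j:\,2^j\ge h_n}\hat\delta_{n,j,\lfloor k/2^j\rfloor-2}\Big),\qquad x_{k+1}=x_k-r\frac{\hat g_k}{\|\hat g_k\|},
$$
with no move if $\hat g_k=0$.

4. *Output.* Return $\hat x=x_k$, where $k$ is uniform among the indices with $\|\hat g_k\|\le\frac2K\sum_l\|\hat g_l\|$.

Devices keep no state and upload at most one vector per selection. The server stores past models and reports. Once the periods are fixed, no future probabilities are needed.

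## IV. Convergence Analysis

We use three assumptions.

**Assumption 1 (Hölder gradients).** For some $\nu\in(0,1]$ and all $n,x,y$, we have $\|\nabla f_n(x)-\nabla f_n(y)\|\le L\|x-y\|^\nu$.

**Assumption 2 (Unbiased gradients with bounded variance).** Each call uses fresh independent randomness, $\mathbb E g_n(x)=\nabla f_n(x)$, and $\mathbb E\|g_n(x)-\nabla f_n(x)\|^2\le\sigma^2$.

**Assumption 3 (Initial point).** We have $f(x_0)-\inf f\le\Delta$, and $\|\nabla f_n(x_0)\|\le G$ for all $n$.

The bound $G$ concerns only $x_0$ and affects only the warm-up.

**Theorem 1.** *Let Assumptions 1–3 hold and let the periods be admissible. For any schedule, Algorithm 1 stops within $T$ rounds whenever*
$$
\sum_{t=T_0}^{T-1}\frac1{H(q^t)}\ge2K,\tag{7}
$$
*and its output satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le C\epsilon^2$. In particular, (7) holds if $T-T_0$ is at least $2K$ times the average of $H(q^t)$ over these rounds.*

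*Proof.* See Appendix A. ∎

We first specialize to the setting of [1].

**Corollary 1.** *Let $\nu=1$, $K_0\ge1$, $h_n\equiv1$, and $\mathbb E\|g_n(x)\|^2\le G^2$ for all $n,x$. Then the conclusion of Theorem 1 holds once*
$$
T\ge C\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{G^2}{N\epsilon^2}\Big)\bar Q .
$$

*Proof.* Take $\sigma=G$ and put $B=G^2/(N\epsilon^2)$. The harmonic mean $1/Q$ is concave and homogeneous, hence superadditive. Thus (6) holds once $\sum_t1/Q(q^t)\ge3B$, and the warm-up uses at most $1+3B$ of this sum. Also, $H\le(2+B)Q$. Since $\sum_{t<T}1/Q(q^t)\ge T/\bar Q$, condition (7) follows. ∎

This improves (1) by a factor of order $\min\{N,G^2/\epsilon^2\}$. Unequal periods give a further gain. For a positive vector sorted so that $q_1\le\dots\le q_N$, define $W(q)$ by (2) and put
$$
S(q)=\Big(\frac1{N^2}\sum_nw_nq_n^{-2\nu}\Big)^{1/(2\nu)},\qquad 
w_n=\begin{cases}n^{1-2\nu},&\nu<\frac12,\\ \log_2(2n),&\nu=\frac12,\\ 1,&\nu>\frac12.\end{cases}
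$$
Let $S^+=S$ for $\nu\ne1/2$, and let $S^+=\Gamma^2Q/N$ for $\nu=1/2$.

**Corollary 2.** *For every positive vector $q$, there are admissible periods with*
$$
\frac1{N^2}\sum_n\frac1{h_nq_n}\le W(q)\qquad\text{and}\qquad S_h(q)\le S^+(q).
$$

*Proof.* Put $h_n'=(nq_nW)^{-1/(1+2\nu)}$. Then
$$
N^{-2}\sum_n n(h'_n)^{2\nu}=1,\qquad N^{-2}\sum_n1/(h_n'q_n)=W.
$$
If $\nu<1/2$, put $h_n''=1/(nq_nS)$, so that
$$
N^{-2}\sum_nn(h''_n)^{2\nu}=1,\qquad N^{-2}\sum_n(h_n'')^{2\nu-1}/q_n=S.
$$
Otherwise put $h_n''=0$.

Let $h_n$ be the least power of two that is at least $\max\{1,h_n',h_n''\}$. Both claimed inequalities follow by monotonicity. Any $m$ distinct positive integers sum to at least $m^2/2$. Hence the left side of (3) is at most $2N^{-2}\sum_nnh_n^{2\nu}\le2\cdot4\cdot3=24$. ∎

The last term of (4) is linear in the numbers $1/q_n$. For a time-varying schedule, let $\tilde q_n$ be the harmonic mean of $q_n^t$ over time. Applying Corollary 2 to $\tilde q$ bounds the time average of that term by $AW(\tilde q)$.

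The power mean inequality gives $W\le Q/N$, and the difference can be large. If one device has probability $\delta$ and the others have probability one, then
$$
W\asymp N^{-2-1/\nu}/\delta+1/N,\qquad Q\asymp N^{-1}/\delta+1.
$$
For $\nu=1$ and small $\delta$, the participation factor is therefore smaller by order $N^2$ than in [1], and by order $N$ than in [2].

## V. Lower Bound

We now allow any randomized method in which a selected device makes at most $I$ sequential gradient calls per round. Queries and the output may depend arbitrarily on earlier answers from all devices. The method may also know all selections in advance.

**Theorem 2.** *Fix $T\ge1$ and a schedule $q_n^t\in[0,1]$ with $\bar q_n=\frac1T\sum_{t<T}q_n^t>0$. Suppose that $K_0\ge CN^{1/\nu}$, $G\ge CN\epsilon$, and*
$$
T<c\,\frac{K_0}{I}\Big(1+S(\bar q)+\frac{\sigma^2}{\epsilon^2}W(\bar q)\Big).
$$
*Then for every $T$-round method there is a finite-dimensional instance satisfying Assumptions 1–3 on which $\|\nabla f(\hat x)\|\ge2\epsilon$ with probability at least $1/2$.*

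*Proof.* See Appendix B. ∎

Let $T^*$ be the least number of rounds in which some method guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on all instances.

**Corollary 3.** *Let the schedule have period $\Pi$ and mean $\bar q>0$. Suppose that $G\ge CN\epsilon$ and $K_0\ge CN^{1/\nu}\ln(e+G/\epsilon)$. Then*
$$
c\,K_0\Big(\frac{1+S(\bar q)}I+AW(\bar q)\Big)-(\Pi-1)\ \le\ T^*\ \le\ C\,K_0\Big(\Pi+S^+(\bar q)+AW(\bar q)\Big).
$$

*Proof.* For the lower bound, round $T^*$ up to a multiple of $\Pi$ and apply Theorem 2.

For the upper bound, treat each period as one round with vector $\Pi\bar q$ in (4) and (5). Appendix A applies unchanged. It needs only that report counts are sums of independent indicators, and it never uses $q_n^t\le1$. Both $S^+$ and $W$ are homogeneous of degree $-1$. By Corollary 2, the blocks therefore take at most $CK_0(\Pi+S^++AW)$ actual rounds.

By (6),
$$
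T_0\le\Pi+\frac{\ln(1+2G^2/\epsilon^2)}{\min_n\bar q_n}+\frac{6A}{N^2}\sum_n\frac1{\bar q_n}.
$$
This is absorbed, because $S^+\ge N^{-1/\nu}/\min_n\bar q_n$ and $W\ge N^{-2-1/\nu}\sum_n1/\bar q_n$. Finally, replace $\epsilon$ by $\epsilon/\sqrt C$. ∎

The conditions of Corollary 3 hold for all small $\epsilon$. If $\sigma>0$, the term $AW$ eventually dominates, which proves (2) for every $\nu$ and every $I\ge2$. For example, $q_n=(n/N)^{1+1/\nu}$ gives
$$
W\asymp\frac{(\log 2N)^{1+1/(2\nu)}}{N},
$$
so this fractional power of the logarithm is both necessary and sufficient.

For $\Pi=1$, bounded $I$ and $\nu\ne1/2$, all terms match. For $\nu=1/2$ and uniform probability $q$, the sampling term lies between orders $\log (2N)/(INq)$ and $\log^2(2N)/(Nq)$.

## VI. Communication-Efficient Scheduling Policy

Suppose that an upload from device $n$ takes time $\tau_n$, where $\tau_1\ge\dots\ge\tau_N>0$, and that devices transmit in turn. With constant probabilities, a round takes expected time $\sum_n\tau_nq_n$. In the regime of (2), the optimal total communication time is thus of order $K_0A\,W(q)\sum_n\tau_nq_n$.

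**Theorem 3.** *The product $W(q)\sum_n\tau_nq_n$ is minimized by $q_n\propto(n^{1-\theta}/\tau_n)^{1/(1+\theta)}$. Its minimum is*
$$
N^{-2/\theta}\Big(\sum_n(n^{1-\theta}\tau_n^\theta)^{1/(1+\theta)}\Big)^{(1+\theta)/\theta}.
$$

*Proof.* The value of $W$ depends only on the sorted probabilities. By rearrangement, we may take $q$ nondecreasing. Hölder's inequality gives
$$
\sum_n(n^{1-\theta}\tau_n^\theta)^{\frac1{1+\theta}}\le\Big(\sum_nn^{1-\theta}q_n^{-\theta}\Big)^{\frac1{1+\theta}}\Big(\sum_n\tau_nq_n\Big)^{\frac\theta{1+\theta}}.
$$
Equality holds for the stated vector, which is nondecreasing. ∎

For smooth losses, the rule is $q_n\propto n^{1/5}\tau_n^{-3/5}$. Using $Q$ in place of $W$ would give $q_n\propto\tau_n^{-1/2}$.

For fading channels, the last term of (4) fits the drift-plus-penalty policy of [1] after $1/q_n^t$ is replaced by $1/(h_nq_n^t)$. At a given queue state, the transmit power is unchanged and the unclipped probability is multiplied by $h_n^{-1/2}$.

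## VII. Conclusions and Future Works

We bounded the convergence of FL for arbitrary selection probabilities and Hölder gradients. For constant and periodic schedules, we determined the leading term up to a constant. The upper bound is for Algorithm 1 rather than *FedAvg*, and it uses the problem constants. The lower bound is high-dimensional.

Three questions remain open: the factor $I$ in the noise-free terms, the exact logarithm in the sampling term at $\nu=1/2$, and matching bounds for general aperiodic schedules. We have not evaluated the method experimentally.

## Appendix

### A. Proof of Theorem 1

Put $c_t=1/H(q^t)\le1$. The sum of $c_t$ over a block lies in $[1,2)$, so (7) completes $K$ blocks. The last sentence of the theorem follows from Jensen's inequality. It remains to prove the accuracy bound.

**Step 1: Pooled values.** Let $Z$ be a sum of independent indicators with mean $P>0$. Given the indicators, let the reports be independent, with mean $\delta$ and variance at most $v$. We claim that the pooled value $\hat\delta$ is unbiased and that
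$$
\mathbb E\|\hat\delta-\delta\|^2\le\frac{\|\delta\|^2}{e^P-1}+\frac{3v}P .\tag{8}
$$
Let $p=\Pr\{Z\ge1\}\ge1-e^{-P}$. Conditioning on $Z$ shows unbiasedness and bounds the variance by
$$
\frac{1-p}{p}\|\delta\|^2+\frac v{p^2}\mathbb E\frac{\mathbf 1\{Z\ge1\}}Z.
$$
The last expectation is at most $p$. It is also at most
$$
2\,\mathbb E\frac1{Z+1}=2\int_0^1\mathbb Eu^Z\,du\le2\int_0^1e^{-P(1-u)}du\le\frac{2p}P .
$$
Now use $1/p\le1+1/P$ and $(1+1/P)\min\{1,2/P\}\le3/P$ to obtain (8).

**Step 2: Decomposing the error.** Write $s_n(k)=\nabla f_n(x_k)$. Since $Lr^\nu=\epsilon$,
$$
\|s_n(k)-s_n(l)\|\le\epsilon|k-l|^\nu.\tag{9}
$$
Let $\bar s_n(j,i)$ be the average of $s_n$ over $D_{j,i}$. Given the history at the start of window $D_{j,i}$, a level-$j$ report in that window has mean
$$
\delta_{n,j,i}=-s_n\big((\lfloor i/2\rfloor-1)2^{j+1}\big)+\begin{cases}s_n(i2^j),&2^j>h_n,\\4\bar s_n(j,i-1)-3\bar s_n(j,i-2),&2^j=h_n.\end{cases}
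$$
This expression is zero for $i<0$.

Fix $k$ and put $i_j=\lfloor k/2^j\rfloor-2$. Then $i_{j+1}=\lfloor i_j/2\rfloor-1$, so the means $\delta_{n,j,i_j}$ telescope over $j$. Let $u_j=\frac1N\sum_{n:h_n=2^j}s_n$, and let $\bar u_j(i)$ be its average over $D_{j,i}$. We obtain
$$
e_k:=\hat g_k-\nabla f(x_k)=\xi_k-\sum_jb_j(k),
$$
where
$$
\xi_k=\frac1N\sum_n\Big(\hat\delta_n-s_n(0)+\sum_{j:2^j\ge h_n}(\hat\delta_{n,j,i_j}-\delta_{n,j,i_j})\Big),
$$
$$
b_j(k)=u_j(k)-4\bar u_j(i-3)+3\bar u_j(i-4)\qquad\text{for }k\in D_{j,i}.
$$

**Step 3: The staleness errors are almost orthogonal.** Write $K=2^J$ and $\beta_j=\epsilon\alpha_j2^{j\nu}$. For $0\le l\le J$, let $\mathsf M_l$ average a sequence on $\{0,\dots,K-1\}$ over dyadic intervals of length $2^l$. Put $\mathsf M_{J+1}=0$. The operators $\mathsf D_l=\mathsf M_l-\mathsf M_{l+1}$ are mutually orthogonal projections that sum to the identity. We claim that
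$$
\max_k\|\mathsf D_lb_j(k)\|\le C\beta_j2^{-\nu|l-j|}.\tag{10}
$$

First let $l\ge j$. Put $d_i=\bar u_j(i)-\bar u_j(i-1)$, so that $\|d_i\|\le\beta_j$ by (9). The mean of $b_j$ over $D_{j,i}$ is
$$
d_i+d_{i-1}+d_{i-2}-3d_{i-3}=z_i-z_{i-1},\qquad z_i=d_i+2d_{i-1}+3d_{i-2}.
$$
Averaging over $2^{l-j}$ consecutive values of $i$ gives $\|\mathsf M_lb_j(k)\|\le12\beta_j2^{j-l}$, which implies (10).

Next let $l<\min\{j,J\}$. Then $b_j-u_j$ is constant on dyadic intervals of length $2^{l+1}$. Hence $\mathsf D_lb_j=\mathsf D_lu_j$, whose values have norm at most $\epsilon\alpha_j2^{l\nu}$ by (9). Finally, if $l=J<j$, then $b_j(k)=u_j(k)-u_j(0)$ and the same bound holds. This proves (10).

Orthogonality, Young's convolution inequality and (3) now give, on every sample path,
$$
\frac1K\sum_k\Big\|\sum_jb_j(k)\Big\|^2\le C\sum_l\Big(\sum_j\beta_j2^{-\nu|l-j|}\Big)^2\le C\sum_j\beta_j^2\le C\epsilon^2.\tag{11}
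$$

**Step 4: The sampling error.** Window $D_{j+1,i_{j+1}}$ ends before $D_{j,i_j}$ begins. Given the history at the start of a window, the errors of its pooled values are centered and independent across devices. Thus all terms of $\xi_k$ are orthogonal in expectation. By (6) and (8), the warm-up contributes at most $\epsilon^2$.

Every level-$j$ report has $|a-b|\le3\cdot2^j$, and $\lfloor I/2\rfloor\ge I/3$. By (8) and (9), the conditional variance of $\hat\delta_{n,j,i}$ is at most $C\epsilon^2\phi_{n,j}(P_{n,j,i})$, where
$$
\phi_{n,j}(P)=\frac{A+4^{j\nu}\mathbf 1\{2^j=h_n\}}P+\frac{4^{j\nu}}{e^P-1},\qquad P_{n,j,i}=\sum_tc_t\mu_n^t\lambda_{n,j}^t .
$$
The sum runs over the rounds of the window, for which $\sum_tc_t\ge2^j$. The function $\phi_{n,j}$ is convex and decreasing, so
$$
2^j\phi_{n,j}(P_{n,j,i})\le\sum_tc_t\,\phi_{n,j}(2^j\mu_n^t\lambda_{n,j}^t).
$$
Each level-$j$ window is used by at most $2^j$ values of $k$. Therefore
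$$
\frac1K\sum_k\mathbb E\|\xi_k\|^2\le\epsilon^2+\frac{C\epsilon^2}K\sum_tc_t\,\frac1{N^2}\sum_n\ \sum_{j:2^j\ge h_n}\phi_{n,j}(2^j\mu_n^t\lambda_{n,j}^t).\tag{12}
$$

Fix $n$ and $t$, drop these indices, and put $P_j=2^j\mu\lambda_j$. By the first term of (5), the first parts of $\phi_j(P_j)$ sum to at most $C(A+h^{2\nu})/(h\mu)$. It remains to bound $Y=\sum_j4^{j\nu}/(e^{P_j}-1)$. Write $u=2^j\mu$.

- If $\nu<1/2$, use $e^P-1\ge P$ and the first term of (5). This gives $Y\le Ch^{2\nu-1}/\mu$.
- If $\nu>1/2$, use $e^P-1\ge\max\{P,P^3/6\}$ and the second term of (5). This gives
$$
Y\le C\mu^{-2\nu}\Big(\sum_{u\le1}u^{2\nu-1}\varphi(u)+\sum_{u>1}u^{2\nu-3}\varphi(u)^3\Big)\le C\mu^{-2\nu}.
$$
In this case we also use $h^{2\nu-1}/\mu\le h^{2\nu}+\mu^{-2\nu}$.
- If $\nu=1/2$, the terms with $u>1$ sum to at most $C/\mu$ in the same way. By (4), $\mu\ge N^{-2}$, so $u\le1$ implies $2^j\le N^2$. There are at most $\Gamma$ such terms. By the third term of (5), each is at most $8\Gamma/\mu$.

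Now substitute $\mu_n=q_nH(q)$ and use (4). Note also that $N^{-2}\sum_nh_n^{2\nu}\le24$ by (3), since every nonzero $\alpha_j$ is at least $1/N$. In each case, $N^{-2}\sum_n\sum_j\phi_{n,j}\le C$. As $\sum_tc_t\le2K$, (11) and (12) yield
$$
\frac1K\sum_k\mathbb E\|e_k\|^2\le C\epsilon^2.\tag{13}
$$

**Step 5: Descent.** Assumption 1 gives
$$
f(x_{k+1})\le f(x_k)-r\|\hat g_k\|+r\|e_k\|+\epsilon r.
$$
Summing and using $Kr\epsilon\ge\Delta$, we get
$$
\frac1K\sum_k\|\hat g_k\|\le2\epsilon+\frac1K\sum_k\|e_k\|.
$$
At least $K/2$ indices qualify for the output. Hence
$$
\mathbb E\|\nabla f(\hat x)\|^2\le8\,\mathbb E\Big(2\epsilon+\frac1K\sum_k\|e_k\|\Big)^2+\frac4K\sum_k\mathbb E\|e_k\|^2\le C\epsilon^2
$$
by (13). ∎

### B. Proof of Theorem 2

Symbols introduced here are local to this appendix. The instance is a chain of $K$ stages. To advance along it, a method must repeatedly learn hidden vectors, called keys, from different groups of devices.

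**Step 1: Layers.** Sort the devices so that $\bar q_1\le\dots\le\bar q_N$. For each power of two $m$ with $2m-1\le N$, let group $m$ be $\{m,\dots,2m-1\}$, and put $\beta_m=\bar q_{2m-1}$.

A *layer* is a pair $v=(m,g)$, where $g\le m$ is a power of two. Put $\Lambda_v=N\sqrt g/m$. We use two choices of layers and weights $a_v>0$.

- **(a)** If $\sigma>0$, take the layers $(m,1)$, with $a_v^2=\Lambda_v^{-2}(m\beta_mX)^{-\theta}$.
- **(b)** Take the layers $(m,1)$ if $\nu<1/2$, the layers $(m,m)$ if $\nu>1/2$, and all layers if $\nu=1/2$. Put $a_v^2=\Lambda_v^{-2}(m\beta_mX/g)^{-2\nu}$.

In each case, $X$ is fixed by $\sum_va_v^2=1$. The intervals $[2m-1,4m-2]$ cover all ranks, and $\bar q_n\ge\beta_m$ on each of them. Comparing sums interval by interval gives
$$
X\ge cW(\bar q)\ \text{ in (a)},\qquad X\ge cS(\bar q)\ \text{ in (b)}.\tag{14}
$$
Put $\ell_v=\max\{1,\Lambda_va_v\}^{1/\nu}$. Since $\sum_mm\le N$, geometric summation gives
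$$
\sum_v\frac{a_v}{\ell_v}\le\sum_v\Lambda_v^{-1}\le4,\quad\sum_v\Lambda_v^{-2}\le2,\quad\sum_v\Lambda_v\le CN,\quad\sum_v\ell_v\le CN^{1/\nu}.\tag{15}
$$

**Step 2: The functions.**

*Stages.* Define words by $\mathsf w_0=(0)$ and $\mathsf w_j=(\mathsf w_{j-1},j,\mathsf w_{j-1},j)$. The letters of $\mathsf w_J$ are the *heights* of stages $1,\dots,K$, where $K=3\cdot2^J-2$. At least $K/3$ stages have height zero.

A stage $i$ of height $j$ has scale $R_i=2^{\gamma j}$, where $\gamma=2/(2+\nu)$. Thus $1/(1+\nu)<\gamma<1$ and $R_{i+1}\le2R_i$. The scales in any copy of $\mathsf w_j$ sum to at most $C2^j$.

Arrange the stages in a binary search tree. The tree of $\mathsf w_0$ is one node with two leaves. The root for $\mathsf w_j$ is its last letter. Its right child is a leaf, and its left child is the other letter $j$, whose subtrees are those of the two copies of $\mathsf w_{j-1}$.

Number the leaves $0,\dots,K$ from left to right. The path to leaf $\tau$ turns right at stage $\tau$ and left at stage $\tau+1$, when these exist. Along a path, heights do not increase, and each height occurs at most twice.

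*Hidden vectors.* Each stage $i$ has a uniformly random unit vector $e_i\in\mathbb R^{d'}$. Layer $v=(m,g)$ has keys $\kappa=(v,k)$ for $0\le k\le K/\ell_v$. Each key has $g$ uniformly random orthonormal *pieces* in $\mathbb R^{d'}$. Let $e_\kappa$ be their sum divided by $\sqrt g$. All stages and keys are independent.

Split group $m$ into $g$ equal parts and give one piece to each part. If $e_{\kappa,n}$ is the piece held by device $n$, then
$$
\frac1N\sum_{n\in\text{group }m}\Lambda_ve_{\kappa,n}=e_\kappa.
$$

*Variables and gates.* The variable $x$ consists of a scalar $s$ and a block $z_\iota\in\mathbb R^{d'}$ for each stage or key $\iota$. Put $R_\kappa=1$ for keys, and define
$$
\rho(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad y_\iota=\langle e_\iota,\rho(z_\iota/R_\iota)\rangle .
$$
The Jacobian $\rho'(z)$ is Lipschitz with an absolute constant. Its eigenvalue is $(1+\|z\|^2)^{-3/2}$ along $z$ and $(1+\|z\|^2)^{-1/2}$ on $z^\perp$.

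We use three scalar functions:

- $\psi(y)$ equals $0$ for $y\le\frac18$, equals $\sin^2(4\pi(y-\frac18))$ on $[\frac18,\frac14]$, and equals $1$ for $y\ge\frac14$. It satisfies $\psi'^2\ge8\min\{\psi,1-\psi\}$.
- $\chi(u)$ equals $u^2/2$ for $|u|\le1$ and $|u|-\frac12$ otherwise.
- $\omega:\mathbb R\to[0,1]$ is smooth, equals one on $[-1,2]$, vanishes outside $(-2,3)$, and has $|\omega'|\le2$.

The keys of leaf $\tau$ are $\kappa(v,\tau)=(v,\lfloor\tau/\ell_v\rfloor)$. If stage $\tau+1$ has height zero, put
$$
E_\tau=\psi\Big(\sum_va_v^2\,\psi(y_{\kappa(v,\tau)})\Big).
$$
Otherwise put $E_\tau=1$. The value of leaf $\tau$ is
$$
V_\tau=3\sum_{i\le\tau}R_i+R_{\tau+1}E_\tau(1+y_{\tau+1})-\tfrac12\chi(s-\tau),
$$
with the middle term omitted for $\tau=K$. For $\tau<\tau'$, we have
$$
\tfrac12\sum_{\tau<i\le\tau'}R_i\le V_{\tau'}-V_\tau\le8\sum_{\tau<i\le\tau'}R_i.\tag{16}
$$

Descend the tree at random, turning right at stage $i$ with probability $\psi(y_i)$. Let $p_\tau(x)$ be the probability of ending at leaf $\tau$, and put $U=\sum_\tau p_\tau V_\tau$. Let $\mathcal B=\{x:\|z_\iota\|\le R_\iota\text{ for all }\iota\}$ and $\eta=1/640$. Define
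$$
F_n=-U+\chi(\operatorname{dist}(x,\mathcal B))-O_n,\qquad
O_n=\eta\sum_{\kappa=(v,k)}\Lambda_va_v\ell_v\,\omega(s/\ell_v-k)\,\langle e_{\kappa,n},\rho(z_\kappa/\ell_v)\rangle .
$$
The sum runs over keys of which device $n$ holds a piece. Let $F$ and $O$ be the averages over devices. Thus $O$ is the same sum over all keys, with $e_\kappa$ in place of $\Lambda_ve_{\kappa,n}$.

Call a key $(v,k)$ *active* at $x$ if $s/\ell_v-k\in(-2,3)$. At most five keys of each layer are active at any point.

**Step 3: Regularity.** We show that every $\nabla F_n$ is $\nu$-Hölder with constant $C$.

The gradients of the distance penalty and of each $V_\tau$ are bounded by $C$ and are $C$-Lipschitz. They are therefore Hölder with constant $C$.

At a node $i$ of height $j$, the expected leaf value in its subtree is
$$
U_i=(1-u)U^-+uU^+,\qquad u=\psi(y_i),
$$
where $U^-$ and $U^+$ belong to its children. By (16), the difference $D=U^+-U^-$ lies in $[R_i/2,C2^j]$. Moreover,
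$$
\nabla U_i=(1-u)\nabla U^-+u\nabla U^++D\nabla u,
$$
where $\|\nabla u\|\le C/R_i$ and $\nabla u$ is $C/R_i^2$-Lipschitz.

Each node thus adds at most $C2^{(1-\gamma)j}$ to the larger of its children's gradient bounds. Summing along paths bounds $\|\nabla U_i\|$ and $\|\nabla D\|$ by $C2^j/R_i$.

Now $\nabla U_i(x)-\nabla U_i(x')$ is a convex combination of the corresponding differences for the children, plus
$$
(u(x)-u(x'))\nabla D(x')+D(x)(\nabla u(x)-\nabla u(x'))+(D(x)-D(x'))\nabla u(x').
$$
Each of these three terms has norm at most
$$
C2^jR_i^{-1}\min\{1,\|x-x'\|/R_i\}\le C2^{j(1-\gamma(1+\nu))}\|x-x'\|^\nu.
$$
The coefficients are summable along a path because $\gamma(1+\nu)>1$. This proves the bound for $U$.

Put $b_v=\Lambda_va_v$. One layer changes $\nabla O_n$ between $x$ and $x'$ by at most
$$
Cb_v\min\{1,\|x-x'\|/\ell_v\}\le C\|x-x'\|^\nu.
$$
A device belongs to several layers only in case (b) with $\nu=1/2$. There $b_v\propto\sqrt g$ for fixed $m$, and $\ell_v\ge b_v^2$. The total change is then at most $C\sum_g\min\{b_v,\|x-x'\|/b_v\}\le C\|x-x'\|^{1/2}$, by summing two geometric series.

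Finally, $F(0)=0$ and $U\le3\sum_iR_i\le CK$. At the origin, only $O_n$ contributes to $\nabla F_n$. By (15),
$$
F(0)-\inf F\le C(K+N^{1/\nu}),\qquad\|\nabla F_n(0)\|\le CN.\tag{17}
$$

**Step 4: The gradient is large before the last stage.** We claim that
$$
y_K\le\tfrac18\quad\Longrightarrow\quad\|\nabla F(x)\|\ge c_0:=\eta/14.\tag{18}
$$

Put $B_\iota=R_\iota^{-1}\partial U/\partial y_\iota$. Each $B_\iota$ is nonnegative, and it vanishes when $y_\iota\ge1/4$. Let $r_i$ be the probability of reaching stage $i$. By (16),
$$
B_i\ge\tfrac12r_i\psi'(y_i)+p_{i-1}E_{i-1}.\tag{19}
$$
Writing $\hat z=z/\|z\|$, we have
$$
-\nabla_{z_\iota}F=B_\iota\rho'(z_\iota/R_\iota)e_\iota+\nabla_{z_\iota}O-d_\iota\hat z_\iota .
$$
The penalty coefficients satisfy $d_\iota\ge0$ and $\sum_\iota d_\iota^2=\min\{1,\operatorname{dist}(x,\mathcal B)\}^2$. If $d_\iota>0$, then $\|z_\iota\|>R_\iota$. If also $y_\iota<1/4$, then $t_\iota:=\langle e_\iota,\hat z_\iota\rangle<1/2$.

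*Far from $\mathcal B$.* Suppose that $\operatorname{dist}(x,\mathcal B)\ge1$. The matrix $\rho'$ shrinks the radial direction the most. So when $B_\iota d_\iota>0$, the angle between $\rho'e_\iota$ and $\hat z_\iota$ is at least $60^\circ$. It follows that $\|B_\iota\rho'e_\iota-d_\iota\hat z_\iota\|\ge\frac{\sqrt3}2d_\iota$ in every block. The gradient of $O$ in the $z$ blocks has norm at most $\sqrt5\eta$. Hence $\|\nabla F\|\ge\sqrt3/2-\sqrt5\eta\ge c_0$.

*Near $\mathcal B$.* Now suppose that $\operatorname{dist}(x,\mathcal B)<1$, so that $\|z_\iota/R_\iota\|\le2$ for all $\iota$. In a block with $y_\iota<1/4$, take the inner product of $-\nabla_{z_\iota}F$ with $e_\iota-t_\iota\hat z_\iota$ if $d_\iota>0$ and $t_\iota>0$, and with $e_\iota$ otherwise. This test vector has norm at most one. The penalty contributes a nonnegative amount, and each vector $\rho'e_\iota$ contributes at least $5^{-3/2}>1/12$. Therefore
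$$
\|\nabla_{z_i}F\|\ge\frac{B_i}{12},\qquad\|\nabla_{z_\kappa}F\|\ge\frac{\eta a_v\,\omega(s/\ell_v-k)}{12}\quad\text{if }\kappa=(v,k),\ y_\kappa<\tfrac14.\tag{20}
$$

Follow the more probable branch at every node, and let $\tau$ be the resulting leaf. Since $\psi(y_K)=0$, we have $\tau<K$. At a node $i$ on this path, the squared probability of the path decreases by at most
$$
2r_i^2\min\{\psi(y_i),1-\psi(y_i)\}\le\tfrac14r_i^2\psi'(y_i)^2.
$$
Summing and using (19) gives $\sum_iB_i^2\ge1-p_\tau^2+p_\tau^2E_\tau^2$. There are three cases.

- Suppose that $p_\tau\le3/4$ or $E_\tau=1$. Then $\sum_iB_i^2\ge7/16$, and (20) proves (18).
- Suppose that $p_\tau>3/4$ and $|s-\tau|\ge1$. Then $|\partial_sU|\ge1/4$. By (15), $|\partial_sO|\le20\eta\sum_va_v/\ell_v\le1/8$, so (18) holds.
- Otherwise, $E_\tau<1$ and $|s-\tau|<1$. Every key of leaf $\tau$ then has $\omega=1$. Those with $y_\kappa<1/4$ have total weight $\sum a_v^2>3/4$. By (20), $\|\nabla F\|\ge\eta\sqrt{3/4}/12\ge c_0$.

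**Step 5: Scaling and the oracle.** Put
$$
f_n(x)=(2\epsilon r'/c_0)F_n(x/r'),\qquad r'=C(\epsilon/L)^{1/\nu},\qquad x_0=0.
$$
Step 3 gives Assumption 1. Choose the largest $K=3\cdot2^J-2$ that is at most $cK_0$. The hypotheses ensure $K\asymp K_0$ and $K\ge N^{1/\nu}$, so (17) gives Assumption 3.

In case (b), the oracle is exact, and we put $\pi_v=1$. In case (a), a device of layer $v$ multiplies the part of its gradient coming from $O_n$ by $\zeta/\pi_v$. Here $\zeta$ is a fresh Bernoulli variable with mean
$$
\pi_v=\min\{1,C\epsilon^2(\Lambda_va_v)^2/\sigma^2\}.
$$
Since $\|\nabla O_n\|\le C\Lambda_va_v$, Assumption 2 holds.

**Step 6: What a method can learn.** Divide each round into $I$ slots. In a slot, all selected devices query simultaneously, knowing all answers from earlier slots. We work in unscaled coordinates and define a simulated run that discloses hidden vectors gradually.

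At the start of a slot, the stage vectors $e_1,\dots,e_k$ and some pieces are disclosed. Initially nothing is disclosed. A key becomes *open* once more than $g/256$ of its pieces are disclosed, and then all of them are disclosed.

The simulator answers as if $\psi(y_\iota)\equiv0$ for every stage not disclosed and every key not open at the start of the slot. It makes two kinds of disclosures.

- If the query has $p_kE_k>0$ and $k<K$, it discloses $e_{k+1}$.
- If $\zeta=1$ (always, in case (b)), it discloses the querying device's pieces of the active keys.

These disclosures determine the simulated answer. Indeed, leaves beyond $k$ have probability zero. Also, where the nonnegative $C^1$ function $p_kE_k$ vanishes, its gradient vanishes too.

Every choice of what to disclose depends only on earlier disclosures and on randomness independent of the hidden vectors. By induction, the undisclosed vectors remain conditionally uniform, subject to orthogonality within each key.

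Fix a simulated query, or the output, and a key that is not open. Its disclosed pieces contribute at most $\sqrt{1/256}=1/16$ to $y_\kappa$. The remaining contribution has conditional mean zero and variance at most $1/(d'-N)$. So $y_\kappa>1/8$ has probability at most $256/(d'-N)$. The same bound holds for an undisclosed stage.

Take $d'$ large. By a union bound, with probability at least $3/4$ none of these events occurs. In that case the omitted gates and their derivatives vanish at every query, so the simulated and true runs coincide. If, in addition, $e_K$ is never disclosed, then the output has $y_K\le1/8$, and (18) gives $\|\nabla f(\hat x)\|\ge2\epsilon$.

**Step 7: Counting keys.** A slot discloses at most one stage vector, so disclosing $e_K$ requires $IT\ge K$.

Call a layer *heavy* if $\Lambda_va_v\ge1/8$. By (15), the other layers have total weight $\sum a_v^2\le1/32$. Disclosing a stage $\tau+1$ of height zero requires $E_\tau>0$. The open keys of leaf $\tau$ in heavy layers must then have weight at least $1/16$.

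There are at least $K/3$ such stages, and a key of layer $v$ serves at most $2\ell_v$ leaves. Let $N_v$ be the final number of open keys in layer $v$. Disclosure of $e_K$ therefore implies
$$
Y:=\sum_{v\text{ heavy}}a_v^2\ell_vN_v\ge K/96 .
$$

Group $m$ makes at most $ITm\beta_m$ queries in expectation. Each discloses pieces of layer $v$ with probability at most $\pi_v$, and then discloses at most five. Hence $\mathbb EN_v\le1280\,IT\,\pi_vm\beta_m/g$. Heavy layers satisfy $\ell_v\le(8\Lambda_va_v)^{1/\nu}$. By the choice of weights in Step 1,
$$
\mathbb EY\le C\,IT\sum_va_v^2(\Lambda_va_v)^{1/\nu}\frac{\pi_vm\beta_m}g\le\begin{cases}C\,IT\epsilon^2/(\sigma^2X)&\text{in (a)},\\ C\,IT/X&\text{in (b)}.\end{cases}
$$

Suppose that $IT<cK\max\{1,S(\bar q),\sigma^2W(\bar q)/\epsilon^2\}$. By (14) and Markov's inequality, for one of the two constructions $e_K$ is disclosed with probability at most $1/4$. Step 6 then gives $\|\nabla f(\hat x)\|\ge2\epsilon$ with probability at least $1/2$. Averaging over the hidden vectors yields a fixed instance with this property. ∎
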